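\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\DeclareMathOperator{\uf}{uf}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Finding nearly popular arborescences\\ in vertex-weighted digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Popular arborescences are the weak Condorcet winners of an election in which the $n$ non-root vertices of a rooted digraph vote according to their preferences over incoming edges.
Since they need not exist, one asks for an arborescence of small unpopularity factor, that is, one that loses no election by a large ratio of votes.
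A logarithmic bound is known when the votes have equal weight, the preferences are strict, and every vertex has an edge from the root as its last choice.
In this paper, we determine the worst-case unpopularity factor for general rooted digraphs with vertex weights, when the preferences are total preorders.
For equal weights it is exactly $\lfloor\log_2 n\rfloor$.
When the weights differ by a factor of at most $\rho$, it is $\Theta(\log n+\min\{\rho,\sqrt n\})$, and for unrestricted weights it is $\Theta(\sqrt n)$.
For branchings, in contrast, it is $O(\log n)$ whatever the weights.
We also give a parameter that determines the worst case for each individual weight vector up to a logarithmic factor and a logarithmic additive term.
All upper bounds are attained by polynomial-time algorithms, which combine the contraction of vertex sets with an online scheduling rule.
\end{abstract}

\section{Introduction}
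\label{SECintro}

An outcome is \emph{popular} if no other outcome defeats it in a head-to-head majority vote.
This notion was applied to matchings by G\"{a}rdenfors \cite{gardenfors}.
For one-sided preferences, Abraham et al.\ \cite{abraham} showed how to decide efficiently whether a popular matching exists, and Mestre \cite{mestre} did so for weighted voters.
For instances without a popular matching, McCutchen \cite{mccutchen} proposed the \emph{unpopularity factor}, the largest ratio by which a matching is outvoted.
No good bound on this factor holds for matchings.
If $n$ applicants rank $n$ posts in the same strict order, then every matching has factor at least $n-1$.

Kavitha, Kir\'{a}ly, Matuschke, Schlotter, and Schmidt-Kraepelin \cite{kkmss} studied popularity for branchings in a digraph whose $n$ vertices rank their incoming edges.
Besides an algorithm for the existence problem, they proved that under strict preferences some branching has factor at most $\lfloor\log_2 n\rfloor$, and that this is tight.
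Natsui and Takazawa \cite{nt} gave each vertex $v$ a voting power $w(v)$.
They treated the existence problem for total preorders when $w(s)+w(t)>w(u)$ for all vertices $s,t,u$, and they asked for a weighted version of the results on the unpopularity factor.

Later work has mainly concerned existence.
Iwamasa, Kobayashi, Mahara, and Takazawa \cite{ikmt} solved that problem for branchings with arbitrary weights and strict preferences, as a special case of a matroid problem.
Kavitha, Makino, Schlotter, and Yokoi \cite{kmsy} solved the unweighted problem for \emph{arborescences} in a general rooted digraph, where only some vertices have an edge from the root.
Cs\'{a}ji \cite{csaji} extended their approach to integral vote margins.
It is also known that a \emph{pair} of arborescences can always be chosen to be popular as a set \cite{kms}.
For the unpopularity factor of a single arborescence, however, we are aware of no sublinear bound, even with equal weights.
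The bound $n-1$ is immediate: take the lexicographically best arborescence, with heavier vertices first.

In this paper, we determine how unpopular the best arborescence can be.
Suppose that the preferences are total preorders and that the largest weight is at most $\rho$ times the smallest.
Then the worst-case unpopularity factor is
\[
\Theta\bigl(\log n+\min\{\rho,\sqrt n\}\bigr),
\]
and an arborescence within this bound can be found in polynomial time.
For equal weights we obtain the exact value $\lfloor\log_2 n\rfloor$.
Thus the theorem of \cite{kkmss} needs neither strict preferences nor an edge from the root to every vertex.
With weights, the two models separate: the worst case is $\Theta(\log n)$ for branchings and $\Theta(\sqrt n)$ for arborescences.
The condition of \cite{nt} implies $\rho<2$ and so lies in the logarithmic range.

We also identify the harmful distributions of voting power.
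Suppose that some voter is at least $K$ times as heavy as each member of a group, while the group as a whole is at least $K$ times as heavy as that voter.
Then there is an instance in which every arborescence has factor at least $K$.
If $K\ge1$ and no such voter and group exist, then factor $O(K\log n)$ can always be achieved.

Our algorithm contracts vertex sets and later expands them, as do the algorithms of Chu and Liu \cite{chuliu} and Edmonds \cite{edmonds}.
It is analyzed with dual certificates in the spirit of \cite{fulkerson,kkmss,nt}, and the logarithm comes from a familiar doubling argument, as in Bor\r{u}vka's algorithm and in \cite{kkmss}.
Two difficulties are new.
First, a cycle of favorite edges may be accessible only along a long path of vertices that give up their own favorite edges, and the right path depends on later decisions.
We therefore build sets that can be expanded at low cost from \emph{every} one of their vertices.
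Second, while such a path grows, a heavy vertex may receive a long sequence of improving offers from light vertices.
Deciding when it should accept is a scheduling problem, similar in its objective to maximum stretch minimization \cite{bcm}, and this is where $\sqrt n$ appears.

In liquid democracy with ranked delegations \cite{brill,kmsy}, an arborescence assigns a delegate to each voter, and only the voters who are willing to cast a ballot have an edge from the root.
An arborescence of factor $K$ cannot be overturned if a change needs more than a fraction $K/(K+1)$ of the weight cast.
Our results thus give the order of the supermajority that guarantees a stable system of delegations.

Section \ref{SECdef} contains the definitions and the statements of our results.
Section \ref{SECprop} proves the lower bounds and develops the certificates.
Section \ref{SECalg} describes the algorithm and proves the upper bounds.

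\section{Definition of the weighted unpopularity factor}
\label{SECdef}

Throughout the paper, $D=(V\cup\{r\},E)$ is a loopless digraph with $n=|V|\ge2$.
Parallel edges are allowed, no edge enters the root $r$, and every vertex is reachable from $r$.
For $X\subseteq V$, we write $\delta^-(X)$ for the set of edges entering $X$ and $E[X]$ for the set of edges with both ends in $X$.
Logarithms have base $2$.

Each $v\in V$ has a positive integer weight $w(v)$, given in binary, and a total preorder $\succsim$ on its incoming edges.
We write $e\succ f$ for strict preference and $e\sim f$ for indifference.
These symbols always relate edges with the same head.

An \emph{arborescence} is a spanning out-tree $A$ rooted at $r$, and $A(v)$ is its edge with head $v$.
For arborescences $A$ and $B$, put
\[
\phi(B,A)=\sum_{v:\,B(v)\succ A(v)}w(v).
\]
The \emph{unpopularity factor} $\uf(A)$ is the least $K\ge0$ such that $\phi(B,A)\le K\phi(A,B)$ for every arborescence $B$, or $\infty$ if there is no such $K$.
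Thus $A$ is popular exactly when $\uf(A)\le1$.
Branchings correspond to the case in which every $v\in V$ has the edge $(r,v)$ as its unique last choice.

We use two parameters of the weights:
\[
\rho(w)=\frac{\max_v w(v)}{\min_v w(v)},\qquad
\kappa(w)=\max_{\substack{v\in V\\ \emptyset\ne L\subseteq V\setminus\{v\}}}
\min\left\{\frac{w(v)}{\max_{x\in L}w(x)},\ \frac{w(L)}{w(v)}\right\},
\]
where $w(L)=\sum_{x\in L}w(x)$.
In this model, our results are as follows.

\begin{theorem}
\label{THMequal}
If all weights are equal, then an arborescence $A$ with $\uf(A)\le\lfloor\log n\rfloor$ can be found in polynomial time.
\end{theorem}

\begin{theorem}
\label{THMweighted}
For arbitrary weights, the following can be found in polynomial time.
\begin{enumerate}
\item[(i)] An arborescence $A$ with $\uf(A)\le 8(\rho(w)+\log n)$.
If $(r,v)\in E$ for all $v\in V$, then it satisfies $\uf(A)\le8\log n$.
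\item[(ii)] An arborescence $A$ with $\uf(A)\le\min\{550\sqrt n,\ 160(1+\kappa(w))\log n\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{THMlower}
For every weight vector $w$, there is an instance with weights $w$ and strict preferences in which $\uf(A)\ge\kappa(w)$ for every arborescence $A$.
\end{theorem}

\begin{cor}
\label{CORtight}
Let $n\ge2$ and $\rho\ge1$.
The supremum of $\min_A\uf(A)$ over all instances with $|V|=n$ and $\rho(w)\le\rho$ is $\Theta(\log n+\min\{\rho,\sqrt n\})$, with absolute constants.
For $\rho=1$ it equals $\lfloor\log n\rfloor$.
\end{cor}

No finite bound holds if the preferences are partial orders and a vertex abstains between incomparable edges.
To see this, let $|V|=2$.
Give each vertex two edges $e_1,e_2$ from the other vertex and two edges $f_1,f_2$ from $r$, with $e_1\succ f_1$ and $e_2\succ f_2$ as the only comparisons.
In any arborescence, some vertex uses an edge $f_i$.
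It can switch to $e_i$, while the other vertex takes an edge from $r$ that is not worse than its present edge.

\section{Properties of nearly popular arborescences}
\label{SECprop}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{THMlower}]
Let $v$ and $L=\{x_1,\dots,x_m\}$ attain $\kappa(w)$, and put $x_0=r$.
For $i\ge1$, the vertex $x_i$ has two incoming edges, ranked $(v,x_i)\succ(x_{i-1},x_i)$.
The edges into $v$ are ranked
\[
(x_m,v)\succ(x_{m-1},v)\succ\dots\succ(x_0,v).
\]
Every other vertex has only an edge from $r$.
Let $B_j$ be the arborescence that contains the path $x_0,x_1,\dots,x_j,v$ and the edges $(v,x_i)$ for all $i>j$.

Take any arborescence $A$, and let $A(v)=(x_j,v)$.
Since $A$ has no cycle, it contains the path $x_0,\dots,x_j,v$.
If $j<m$, then $v$ prefers $B_{j+1}$ to $A$, and only $x_{j+1}$ can prefer $A$.
Hence $\uf(A)\ge w(v)/w(x_{j+1})$.
If $j=m$, then all of $L$ prefer $B_0$ to $A$, and only $v$ prefers $A$.
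Hence $\uf(A)\ge w(L)/w(v)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CORtight}]
The upper bounds are Theorems \ref{THMequal} and \ref{THMweighted}.
Kavitha et al.\ \cite{kkmss} constructed, for every $n$, an unweighted instance on $n$ vertices with strict preferences in which every branching has unpopularity factor at least $\lfloor\log n\rfloor$.
Next, let $M=\min\{\lfloor\rho\rfloor,\lfloor\sqrt{n-1}\rfloor\}$.
If one vertex has weight $M$ and the others have weight $1$, then $\kappa(w)\ge M$.
By Theorem \ref{THMlower}, the supremum is therefore at least $\max\{\lfloor\log n\rfloor,M\}$, which has the required order.
\end{proof}

\subsection{Dual certificates}

In \cite{kkmss,nt}, popularity is certified by giving each vertex $v$ a set of dual value $w(v)$ that the arborescence enters only at $v$.
We allow this value to be spread over several sets.

Let $A$ be a set of edges with distinct heads, and let $N$ be the set of these heads.
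A set $X\subseteq N$ is a \emph{guard} of $v\in X$ if
\begin{itemize}
\item no edge $e\succ A(v)$ enters $X$, and
\item no edge $e\succsim A(x)$ with $x\in X\setminus\{v\}$ enters $X$.
\end{itemize}
This property depends only on the edges of $A$ with heads in $X$.
A \emph{certificate} for $A$ assigns, for each $v\in N$, nonnegative values $y_v(X)$ of total $w(v)$ to the guards $X$ of $v$.
The \emph{load} of an edge $e$ with head $x$ is
\[
\lambda(e)=\sum_{v\in N\setminus\{x\}}\ \sum_{X:\,e\in\delta^-(X)}y_v(X).
\]

\begin{prop}
\label{PROPcert}
If an arborescence $A$ has a certificate in which $\lambda(e)\le Kw(x)$ for every edge $e=(u,x)$, then $\uf(A)\le K$.
\end{prop}
\begin{proof}
Let $B$ be an arborescence, let $B(v)\succ A(v)$, and let $X$ be a guard of $v$.
Some edge $B(x)$ enters $X$.
The first condition on guards gives $x\ne v$, and the second gives $A(x)\succ B(x)$.
Charging $y_v(X)$ to this edge, we obtain
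\[
\phi(B,A)\le\sum_{x:\,A(x)\succ B(x)}\lambda(B(x))\le K\phi(A,B).\qedhere
\]
\end{proof}

\subsection{Clusters and routes}

Consider a nonempty set $C\subseteq V$ with a specified set $P(C)\subseteq\delta^-(C)$ of \emph{ports}.
A \emph{start} of $C$ is a vertex of $C$ or a port.
A \emph{plan} for $C$ from a start $s$ is an edge set $A$, together with a certificate, such that the following hold.
\begin{enumerate}
\item[(P1)] If $s$ is a vertex, then $A$ is a spanning out-tree of $(C,E[C])$ rooted at $s$.
If $s$ is a port, then $A$ consists of $s$ and such an out-tree rooted at the head of $s$.
\item[(P2)] If $e\succsim f$ for some $f\in A$, then $e\in E[C]\cup P(C)$.
\end{enumerate}
We call $C$ a \emph{cluster} if it has a plan from every start.
In particular, $(C,E[C])$ is then strongly connected.
A singleton $\{v\}$ whose ports are all the most preferred edges of $v$ is a cluster.
Its plans have zero load, because $\{v\}$ is a guard of $v$ whenever $v$ uses a port.

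Fix a partition of $V$ into clusters.
An edge is \emph{free} if it belongs to $E[C]\cup P(C)$ for some cluster $C$ of the partition.
A \emph{free path} is a directed path of free edges, possibly of length zero.
A vertex set is \emph{closed} if no free edge enters it.
Every closed subset of $V$ is a union of clusters.

We next describe how to turn a closed set into a single cluster.
Let $S\subseteq V$ be closed, let $P(S)\subseteq\delta^-(S)$, and let $s$ be a start of $S$.
A \emph{potential} is a function $\tau\colon V\cup\{r\}\to\mathbb{R}_{\ge0}$ that vanishes outside $S$ and satisfies $\tau(v)\le\tau(u)$ for every free edge $(u,v)$.
A \emph{route} from $s$ to $p\in S$ consists of a potential $\tau$ and edges $e_i=(p_i,v_i)$, $i=1,\dots,k$, with the following properties, where $p_{k+1}=p$.
\begin{enumerate}
\item[(R1)] If $s$ is a port, then $k\ge1$ and $e_1=s$.
If $s$ is a vertex, then $\tau(s)=0$, $p_1\in S$, and a free path leads from $s$ to $p_1$.
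\item[(R2)] A free path leads from $v_i$ to $p_{i+1}$, and $\tau(p_{i+1})=\tau(v_i)\ge\tau(p_i)+w(v_i)$.
\item[(R3)] If $e\sim e_i$, then $\tau(\tail e)\ge\tau(p_i)$.
If $e\succ e_i$, then $\tau(\tail e)\ge\tau(v_i)$.
\item[(R4)] If $e\succsim e_i$, then $e\in E[S]\cup P(S)$.
\end{enumerate}

\begin{lemma}
\label{LEMsplice}
Suppose that free paths lead from $z\in S$ to all vertices of $S$, and that a route from $s$ to $z$ is given.
Then we can choose in polynomial time a start for each cluster in $S$ so that any plans from these starts, together with $e_1,\dots,e_k$, yield a plan for $S$ from $s$.
For $v\in S$, the load of an edge $(u,v)$ exceeds its load in the plan of the cluster containing $v$ by at most $\max\{0,\tau(v)-\tau(u)\}$.
\end{lemma}
\begin{proof}
The free paths in (R1) and (R2) end in $S$, and hence lie in $S$.
The potential is constant on each cluster and on each of these paths, and it takes different values on different paths.
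Thus different paths meet different clusters.
Contract the clusters and shortcut the free paths, so that the route becomes a simple path ending at the cluster of $z$.
By the assumption on $z$, we can extend this path by ports of clusters to an out-tree on all clusters in $S$.

The cluster entered by $e_i$ receives the start $v_i$.
If $s$ is a vertex, then its cluster receives the start $s$.
Every other cluster receives the port by which the out-tree enters it.
Let $A$ be the union of the corresponding plans and $\{e_1,\dots,e_k\}$.
Then (P1) holds.
If $f\in A\setminus\{e_1,\dots,e_k\}$, then every edge $e\succsim f$ is free, by (P2) for the old clusters, and so lies in $E[S]$.
Together with (R4), this gives (P2).

The old guards remain guards, so it remains to treat $v_1,\dots,v_k$.
Put
\[
U_\sigma=\{x:\tau(x)>\sigma\},\qquad I_i=[\tau(v_i)-w(v_i),\ \tau(v_i)).
\]
By (R2), the intervals $I_i$ are disjoint and consist of nonnegative numbers.
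We claim that $U_\sigma$ is a guard of $v_i$ for $\sigma\in I_i$.
It is a subset of $S$ that contains $v_i$, and it contains neither the start vertex, if there is one, nor any $v_j$ with $j<i$.
By (R3), the edges $e\succ e_i$ have their tails in $U_\sigma$.
For $j>i$, each edge $e\succsim e_j$ satisfies $\tau(\tail e)\ge\tau(p_j)\ge\tau(v_i)>\sigma$.
For every other $x\in U_\sigma$, the edges $e\succsim A(x)$ are free, and $U_\sigma$ is closed.
This proves the claim.

Let $y_{v_i}(X)$ be the length of $\{\sigma\in I_i:U_\sigma=X\}$.
These values sum to $w(v_i)$.
An edge $(u,v)$ enters $U_\sigma$ only if $\tau(u)\le\sigma<\tau(v)$, which gives the bound on the load.
\end{proof}

\section{Nearly popular arborescence algorithm}
\label{SECalg}

\subsection{The main loop}

Consider the digraph of free edges on $V\cup\{r\}$.
A \emph{source} is a strongly connected component that no free edge enters.
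One source is $\{r\}$, and we call the others \emph{knots}.
The \emph{territory} of a knot $Z$ is the set $T$ of vertices that are reachable by free paths from no source other than $Z$.
Thus $Z\subseteq T\subseteq V$, the set $T$ is closed, and free paths lead from each vertex of $Z$ to all of $T$.
Different knots have disjoint territories.

Fix a vertex $z\in Z$.
An \emph{extension} of $Z$ consists of
\begin{itemize}
\item a closed set $S$ with $z\in S\subseteq T$,
\item ports $P(S)\subseteq\delta^-(S)$, at least one of which has its tail outside $T$, and
\item a route from each start of $S$ to $z$.
\end{itemize}
By Lemma \ref{LEMsplice}, the set $S$ is then a cluster.
The \emph{cost} of an edge $(u,v)$ in the extension is the largest value of $\max\{0,\tau(v)-\tau(u)\}$ over the potentials of these routes.
It is zero if $v\notin S$ or if the edge is already free.
Algorithm \ref{ALG} repeatedly contracts extensions, which are constructed in Lemmas \ref{LEMequal} and \ref{LEMweighted}.

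\begin{algorithm}
\caption{Finding a nearly popular arborescence}
\label{ALG}
\begin{algorithmic}[1]
\STATE make each $v\in V$ a cluster whose ports are its most preferred edges
\WHILE{there is a knot}
\STATE choose a knot $Z$ whose territory $T$ has the fewest vertices
\STATE compute and store an extension of $Z$, with set $S$ and ports $P(S)$
\STATE replace the clusters contained in $S$ by the cluster $S$
\ENDWHILE
\STATE choose ports forming an arborescence in the digraph of contracted clusters
\STATE expand each cluster from its chosen port, applying Lemma \ref{LEMsplice} recursively
\RETURN the union $A$ of the resulting edge sets
\end{algorithmic}
\end{algorithm}

Since $S$ is closed, a free edge stays free in Line 5.
In particular, every vertex of $V$ always has a free incoming edge, and so every knot has at least two vertices.

\begin{lemma}
\label{LEMdouble}
Let $(Z,T,S)$ and $(Z',T',S')$ be the sets of an iteration and of a later iteration.
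If $S\cap S'\ne\emptyset$, then $|T'|\ge2|T|$.
\end{lemma}
\begin{proof}
Let $u\notin T$ be the tail of a port of $S$.
In the earlier iteration, a free path leads to $u$ from a source $Z_1\ne Z$.
After that iteration, free paths lead from both $Z$ and $Z_1$ to every vertex of $S$.
Since $T'$ is closed and meets $S$, we have $Z\cup Z_1\subseteq T'$.
Hence $Z_1\ne\{r\}$, and $Z_1$ was a knot.
Its territory $T_1$ was disjoint from $T$, and $|T_1|\ge|T|$ by Line 3.
It suffices to prove $T_0\subseteq T'$, where $(Z_0,T_0)$ is either $(Z,T)$ or $(Z_1,T_1)$.

In the rest of the proof, reachability refers to the free edges at the beginning of the later iteration.
Suppose that such an edge enters $T_0$.
Since $T_0$ was closed, the edge became free in the meantime, when some closed set $S''$ containing its head became a cluster.
That head was already reachable from $Z_0$, so $Z_0\subseteq S''$.
As $S''$ is strongly connected, the head now reaches $Z_0$.

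Let $Z''$ be a source in the later iteration that reaches a vertex of $T_0$.
If $Z''$ is disjoint from $T_0$, then it reaches $Z_0$ by the preceding paragraph.
If $Z''$ meets $T_0$, then it is reachable from $Z_0$ and, being a source, contains $Z_0$.
In both cases, $Z_0\subseteq T'$ forces $Z''=Z'$.
Therefore $T_0\subseteq T'$.
\end{proof}

\begin{prop}
\label{PROPmain}
Suppose that Line 4 can be carried out in polynomial time.
Then Algorithm \ref{ALG} returns an arborescence in polynomial time, and each vertex belongs to $S$ in at most $\lfloor\log n\rfloor$ iterations.
The arborescence has a certificate in which the load of each edge is at most the sum of its costs over all iterations.
\end{prop}
\begin{proof}
By Lemma \ref{LEMdouble}, the $j$th iteration in which a given vertex lies in $S$ has $|T|\ge2^j$.
This proves the bound for each vertex, and shows that there are at most $n\log n$ iterations.
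When no knot remains, free paths lead from $r$ to all vertices, so Line 6 is possible.
Each cluster that was ever formed is expanded once.
The remaining assertions follow from Lemma \ref{LEMsplice} by induction, starting from the singletons.
\end{proof}

\subsection{Guides and equal weights}

From now on, fix a knot $Z$ with territory $T$ and a vertex $z\in Z$.
Both constructions of an extension begin with a quickest way of reaching $z$ from outside $T$.

For each $v\in T$, let $h_v\colon\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ be a nondecreasing function with $h_v(t)>t$.
Consider walks that begin outside $T$ at time $0$ and have all further vertices in $T$.
A free edge takes no time, and any other edge with head $v$ changes the time from $t$ to $h_v(t)$.
Let $d(v)$ be the earliest arrival time at $v\in T$, and put $d=0$ outside $T$.
Since $T$ is closed, $d$ is positive on $T$.
It is computed by Dijkstra's algorithm, and every edge $(u,v)$ with $v\in T$ satisfies
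\begin{equation}
\label{EQd}
d(v)\le h_v(d(u)),\qquad\text{and}\qquad d(v)\le d(u)\ \text{ if $(u,v)$ is free.}
\end{equation}

\begin{lemma}
\label{LEMguide}
There are edges $f_i=(u_i,x_i)$, $i=1,\dots,m$, with distinct heads in $T$ and with $u_1\notin T$, such that the following hold, where $u_{m+1}=z$.
\begin{enumerate}
\item[(i)] A free path leads from $x_i$ to $u_{i+1}$, and $d(u_{i+1})=d(x_i)=h_{x_i}(d(u_i))$.
\item[(ii)] If $e\succ f_i$, then $h_{x_i}(d(\tail e))>d(x_i)$.
If $e\sim f_i$, then $d(\tail e)\ge d(u_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work backwards, beginning with $u=z$.
Take a quickest walk to $u$, and let $x$ be the head of its last non-free edge.
By \eqref{EQd}, we have $d(x)=d(u)$, and some edge $(u',x)$ satisfies $h_x(d(u'))=d(x)$.
Among the edges satisfying this equation, select a most preferred one, and subject to this, one with least $d(u')$.
Then (ii) follows from \eqref{EQd} and the monotonicity of $h_x$.
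Since $d(u')<d(u)$, we can continue with $u'$ until we leave $T$.
\end{proof}

We call $f_1,\dots,f_m$ the \emph{guide}.
Equal weights may be scaled to $1$, and then distances suffice to construct an extension.

\begin{lemma}
\label{LEMequal}
If all weights are $1$, then an extension in which every edge has cost at most $1$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Give length $0$ to the free edges and length $1$ to the others, and let $\dist$ denote the distance in $D$.
Take the guide for $h_v(t)=t+1$, so that $d(x_i)=i$ and $d(u_i)=i-1$.
The \emph{anchors} are the pair $(z,m)$ and the pairs $(\tail e,i)$ with $e\succ f_i$.
Every anchor $(u,i)$ satisfies $d(u)\ge i$.
Define
\[
g(x)=\max\Bigl\{0,\ \max_{(u,i)\text{ anchor}}\bigl(i-\dist(x,u)\bigr)\Bigr\}.
\]
Then $g\le d$, and $g(v)\le g(u)+\dist(u,v)$ for all $u,v$.
The anchor $(z,m)$ shows that $g=d$ at all $x_i$ and $u_i$.
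Hence $S=\{x:g(x)>0\}$ is closed, and $z\in S\subseteq T$.
Let $P(S)$ consist of the edges $e\sim f_1$ that enter $S$.
It contains $f_1$, whose tail lies outside $T$.

Every edge $e\succsim f_i$ belongs to $E[S]\cup P(S)$.
For $i\ge2$ this follows from $g(x_i)\ge2$, and for $i=1$ from the definitions of anchors and ports.
If the start $s$ is a port, then $s,f_2,\dots,f_m$ is therefore a route to $z$ with potential $g$.

Now let $s\in S$ be a vertex, and put $\tau(x)=\min\{g(x),\dist(s,x)\}$.
Like $g$, this is a potential that increases by at most $1$ along each edge.
Call a vertex $p$ \emph{early} if $\dist(s,p)<g(p)$.

We claim that there is a route with potential $\tau$ from $s$ to each early vertex $p$.
We use induction on $j=\dist(s,p)$.
For $j=0$, the empty sequence is a route.
For $j\ge1$, let $v$ be the head of the last non-free edge on a shortest path from $s$ to $p$.
Then $g(v)\ge g(p)\ge j+1$ and $\tau(v)=\tau(p)=j$.
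Every in-neighbor $u$ of $v$ has $g(u)\ge j$, and thus lies in $S$.
Choose a most preferred edge $(p',v)$ with $\dist(s,p')=j-1$.
Its tail is early, and the tails of all better edges have potential at least $j$.
Appending it to a route to $p'$ proves the claim.

If $z$ is early, we are done.
Otherwise, no $x_i$ or $u_i$ is early, because following the guide from it would make $z$ early.
Thus $\tau=d$ at these vertices.
Since $g(s)\ge1$, some anchor $(u,j)$ satisfies $\dist(s,u)\le j-1$, and it is not $(z,m)$.
Let $j$ be the largest index for which some edge $e\succ f_j$ satisfies $\dist(s,\tail e)\le j-1$, and let $e$ be a most preferred such edge.
Its tail is early, since $g(\tail e)\ge j$.
Append $e,f_{j+1},\dots,f_m$ to a route to this tail.
An edge into $x_i$, $i\ge j$, that is better than the appended one has a tail $u$ with $g(u)\ge i$ and $\dist(s,u)\ge i$.
Every other edge into $x_i$ has a tail of potential at least $i-1$.
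This gives (R3), and we have a route to $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMequal}]
By Lemma \ref{LEMequal} and Proposition \ref{PROPmain}, every load is at most $\lfloor\log n\rfloor$.
Apply Proposition \ref{PROPcert}.
\end{proof}

\subsection{Scheduling}

If we read the potential as time, then (R2) and (R3) say that a vertex $v$ may accept an edge only after a period of length $w(v)$ in which no better edge is offered.
We create such periods with the following process.

Each $v\in T$ is \emph{released} as a job at most once.
Time runs in consecutive \emph{rounds} starting at $0$, and releases occur only at time $0$ or at the end of a round.
As long as some job is waiting, a \emph{scheduler} chooses the length $\theta$ of the next round without knowing the future releases.
All jobs $v$ with $w(v)\le\theta$ that wait at the beginning of the round are \emph{completed} at its end.

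Let $a,\ell\colon T\to\mathbb{Z}_{>0}$ satisfy $a\le2\ell$.
An \emph{$(a,\ell)$-scheduler} is one that completes each job $v$ released at time $t$ no later than
\begin{equation}
\label{EQh}
h_v(t)=\max\bigl\{a(v),\ t+\min\{t,\ell(v)\}\bigr\}.
\end{equation}

\begin{lemma}
\label{LEMsched1}
Let $W=\max_{v\in V}w(v)$.
There is a polynomial-time $(a,\ell)$-scheduler with $a(v)=4w(v)$ and $\ell(v)=2W$.
\end{lemma}
\begin{proof}
Give the round beginning at time $t$ the length $\min\{\max\{t,1\},W\}$.
A job $v$ that waits at the beginning $t\ge w(v)$ of a round is completed at time $t+\min\{t,W\}$.
If $v$ is released before time $w(v)$, then it is completed at the latest in the first round that begins at some $t\ge w(v)$.
Here $t\le2w(v)$, so this round ends by time $4w(v)$.
There are $O(\log W+1)$ rounds before time $W$, and each later round completes a job.
\end{proof}

\begin{lemma}
\label{LEMsched2}
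Let $q\ge2$ be a power of two such that
\begin{equation}
\label{EQq}
w\bigl(\{x\in T:w(x)\le w(v)/q\}\bigr)\le q\,w(v)\qquad(v\in T).
\end{equation}
There is a polynomial-time $(a,\ell)$-scheduler with $\ell(v)=20q\,w(v)$ and $a(v)=2\ell(v)$.
\end{lemma}
\begin{proof}
The \emph{size} of a job is its weight rounded up to a power of two.
A job is \emph{overdue} if it has waited for at least $q$ times its size.
At the beginning of a round, let $\mu$ be the least size of a waiting job.
If some overdue job has size at most $2q\mu$, let a largest such job be the \emph{leader}.
Otherwise, let a job of size $\mu$ be the leader.
The length of the round is the size of its leader.
The leader is completed, so there are at most $|T|$ rounds.

Fix a job $v$ of size $c$.
Every round in which $v$ waits has length at most $2qc$.
Hence the rounds at whose beginning $v$ is waiting but not yet overdue have total length at most $3qc$.
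Let $\Lambda$ be the total length of the rounds at whose beginning $v$ is overdue and which do not complete $v$.
These rounds are consecutive.
Each has length less than $c$, and in each we have $c>2q\mu$.
They are of two kinds.

If a round has length at most $c/(2q)$, then its leader has weight less than $w(v)/q$.
The leaders are distinct, so by \eqref{EQq} these rounds have total length at most $2qw(v)\le2qc$.

Any other round has a length $\theta\in\{c/2,c/4,\dots,c/q\}$.
Since $\theta>\mu$, its leader is overdue.
Two such rounds of the same length $\theta$ begin at least $q\theta$ apart, because the earlier one completes all waiting jobs of size $\theta$.
Thus the rounds of length $\theta$ contribute at most $\theta+\Lambda/q$.

There are $\log q\le q/2$ values of $\theta$, and their sum is less than $c$.
Therefore $\Lambda\le2qc+c+\Lambda/2$, which gives $\Lambda\le5qc$.
Including the last round, $v$ waits for at most $3qc+5qc+2qc\le\ell(v)$.
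Finally, $a(v)=2\ell(v)$ implies $t+\ell(v)\le h_v(t)$.
\end{proof}

\subsection{Arbitrary weights}

We now turn any scheduler into an extension.
The idea is to give each vertex $v$ a time $g(v)$ such that reaching $v$ by that time suffices for reaching $z$.
A search driven by the scheduler then finds the route.
Truncating its arrival times at $2g$ gives a potential that vanishes outside the support of $g$.

\begin{lemma}
\label{LEMweighted}
Given a polynomial-time $(a,\ell)$-scheduler, we can find in polynomial time an extension with the following property.
For $v\in S$, every edge with head $v$ has cost at most $4\ell(v)$.
If some edge with head $v$ enters $S$, then every edge with head $v$ has cost at most $2a(v)$.
\end{lemma}
\begin{proof}
Take the function $d$ and the guide for the functions \eqref{EQh}.
Put
\[
\psi_v(\gamma)=\max\{\gamma/2,\ \gamma-\ell(v)\},
\]
which is the inverse of the increasing function $t\mapsto t+\min\{t,\ell(v)\}$.
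Thus
\begin{equation}
\label{EQinv}
h_v(t)\le\gamma\quad\Longleftrightarrow\quad\gamma\ge a(v)\ \text{ and }\ t\le\psi_v(\gamma).
\end{equation}

\medskip\noindent\emph{Step 1: the set $S$.}
Let $g$ be the least nonnegative function on $V\cup\{r\}$ with the following properties.
\begin{enumerate}
\item[(G1)] $g(z)\ge d(z)$.
If $e\succ f_i$, then $g(\tail e)\ge\psi_{x_i}(d(x_i))$.
If $e\sim f_i$, then $g(\tail e)\ge d(u_i)$.
\item[(G2)] $g(u)\ge g(v)$ for every free edge $(u,v)$.
\item[(G3)] $g(u)\ge\psi_v(g(v))$ for every edge $(u,v)$ with $v\in T$ and $g(v)>a(v)$.
\end{enumerate}
To compute $g$, start from the lower bounds in (G1).
Repeatedly fix an unfixed vertex of largest value, and raise the values of its in-neighbors as (G2) and (G3) require.
A fixed value never changes, because $\psi_v(\gamma)\le\gamma$.
Every positive value is therefore given by an equality, either in (G1), or in (G2) or (G3) for an edge to a vertex fixed earlier.
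Each value results from at most $n+1$ halvings and subtractions, so it has polynomial bit length.

By \eqref{EQd}, \eqref{EQinv}, and Lemma \ref{LEMguide}, the function $d$ satisfies (G1)--(G3).
Hence $g\le d$.
It follows from (G1) and (G2) that $g=d$ at all $u_i$ and $x_i$.
The set $S=\{x:g(x)>0\}$ is closed, and $z\in S\subseteq T$.
Let $P(S)$ consist of the edges $e\sim f_1$ that enter $S$.
It contains $f_1$, whose tail lies outside $T$.

\medskip\noindent\emph{Step 2: admitted edges.}
For $v\in S$, put $\beta(v)=\psi_v(g(v))$.
Then
\begin{equation}
\label{EQbeta}
\max\{g(v),\ 2g(v)-2\ell(v)\}=2\beta(v)\le2g(v).
\end{equation}
We \emph{admit} certain edges $e$ and give them a \emph{budget} $b(e)$.
If $g(v)>a(v)$, then all edges into $v$ are admitted with budget $\beta(v)$.
If $g(x_i)=a(x_i)$, then the edges $e\succ f_i$ are admitted with budget $\beta(x_i)$, and the edges $e\sim f_i$ with budget $d(u_i)$.

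Since $g(x_i)=d(x_i)\ge a(x_i)$, every edge $e\succsim f_i$ is admitted.
Its budget is at least the bound that (G1) states for it, because $d(u_i)\le\beta(x_i)$ by \eqref{EQinv}.
Moreover, each admitted edge $e=(u,v)$ has the following properties.
\begin{enumerate}
\item[(B1)] $g(v)\ge a(v)$, $b(e)\le\beta(v)$, and $b(e)\le g(u)$.
\item[(B2)] Each $e'\sim e$ is admitted with $b(e')=b(e)$, and each $e'\succ e$ is admitted with $b(e')=\beta(v)$.
\item[(B3)] $e\in E[S]\cup P(S)$.
\end{enumerate}
The last property holds because $b(e)>0$ unless $e\sim f_1$.

\medskip\noindent\emph{Step 3: the search.}
Fix a start $s$.
At time $0$, the vertex $s$ is \emph{reached}, or the port $s$ \emph{fires}.
We then run the scheduler under the following rules until no job is waiting.
\begin{itemize}
\item When a vertex is reached, so is every unreached vertex of $S$ to which a free path leads from it.
\item An admitted edge $e$ fires at the moment its tail is reached, provided that this moment is at most $2b(e)$.
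\item The job $v$ is released when the first edge into $v$ fires.
\item If the job $v$ is completed at a time $t\le2\beta(v)$, and $v$ was not reached before $t$, then $v$ is \emph{served}.
It selects a most preferred edge among its incoming edges that fired before $t$, breaking ties in favor of one that fired earliest.
Then $v$ is reached at time $t$.
\end{itemize}

Call $v\in S$ \emph{punctual} if it is reached by time $g(v)$.
We observe that
\begin{equation}
\label{EQprogress}
\text{if $e=(u,v)$ is admitted and fires by time $b(e)$, then $v$ is punctual.}
\end{equation}
Indeed, by (B1), \eqref{EQinv}, and \eqref{EQbeta}, the job $v$ is completed by time $h_v(b(e))\le g(v)\le2\beta(v)$.

We show that $z$ is punctual.
If $x_i$ is punctual, then $u_{i+1}$ is reached by time $d(u_{i+1})$.
For $i<m$ this time is at most $b(f_{i+1})$, so $x_{i+1}$ is punctual by \eqref{EQprogress}.
Hence $z$ is punctual as soon as some $x_i$ is.
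If $s$ is a port, then $x_1$ is punctual by \eqref{EQprogress}.

If $s$ is a vertex, then $s$ is punctual, and we follow the equalities found in Step 1.
Suppose that the value of a punctual vertex $u$ comes from an edge $(u,v)$ in (G2) or (G3).
Then $v\in S$ is punctual, by the first rule or by \eqref{EQprogress}, respectively.
Since $v$ was fixed before $u$, we eventually arrive at a punctual vertex $u$ whose value comes from (G1).
Either $u=z$, or $u$ is the tail of an edge $e\succsim f_i$ with $g(u)\le b(e)$.
In the latter case, $x_i$ is punctual by \eqref{EQprogress}.

\medskip\noindent\emph{Step 4: the route.}
Let $t(x)$ be the time at which $x$ is reached, or $\infty$ if this never happens, and put
\[
\tau(x)=\min\{t(x),\ 2g(x)\}.
\]
By (G2) and the first rule, $\tau$ is a potential.
It coincides with $t$ at $z$, at every served vertex, and at the tail of every fired edge other than the start port.

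We trace the search backwards, beginning with $p=z$.
If $t(p)>0$, then a free path leads to $p$ from a vertex $v$ served at time $t(p)$.
We record the edge selected by $v$ and continue from its tail.
We stop when the recorded edge is the start port or when $t(p)=0$.
Let $e_i=(p_i,v_i)$, $i=1,\dots,k$, be the recorded edges in chronological order.
Note that $e_i$ fired at time $\tau(p_i)\le2b(e_i)$.

Property (R1) is clear.
The edge $e_i$ fired no later than the beginning of the round that completed $v_i$, and this round has length at least $w(v_i)$.
This gives (R2).
Property (R4) follows from (B2) and (B3).

For (R3), let $e=(u,v_i)$.
If $e\sim e_i$, then $2g(u)\ge2b(e)\ge\tau(p_i)$.
Also $t(u)\ge\tau(p_i)$, since otherwise $e$ would have fired before $e_i$.
If $e\succ e_i$, then $2g(u)\ge2b(e)=2\beta(v_i)\ge\tau(v_i)$.
Also $t(u)\ge\tau(v_i)$, since otherwise $e$ would have fired before $v_i$ made its selection.
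Thus we have a route from $s$ to $z$.

\medskip\noindent\emph{Step 5: the costs.}
Let $e=(u,v)$ with $v\in S$.
If $g(v)\le a(v)$, then $\tau(v)\le2a(v)\le4\ell(v)$.
By (G3), this case applies whenever some edge with head $v$ enters $S$.

Suppose that $g(v)>a(v)$, so that $e$ is admitted with budget $\beta(v)$.
If $\tau(u)\ge2\beta(v)-2\ell(v)$, then \eqref{EQbeta} gives $\tau(v)\le2g(v)\le\tau(u)+4\ell(v)$.
Otherwise, we have $\tau(u)<2b(e)\le2g(u)$.
Hence $u$ is reached at time $\tau(u)$, and $e$ fires.
The job $v$ is then completed by time
\[
h_v(\tau(u))\le\tau(u)+2\ell(v)<2\beta(v),
\]
and so $\tau(v)\le\tau(u)+2\ell(v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMweighted}]
Run Algorithm \ref{ALG} with the extensions of Lemma \ref{LEMweighted}, and fix an edge $e=(u,v)$.
By Propositions \ref{PROPcert} and \ref{PROPmain}, it suffices to bound the total cost of $e$ in the at most $\log n$ iterations with $v\in S$.

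(i) Use the scheduler of Lemma \ref{LEMsched1}.
Whenever $e$ enters $S$, its cost is at most $8w(v)$.
In the first iteration with $e\in E[S]$, its cost is at most $8W\le8\rho(w)w(v)$.
Afterwards $e$ is free and has cost zero.
The total is at most $8(\log n+\rho(w))w(v)$.
If $(r,v)\in E$, then this edge enters $S$ in every iteration with $v\in S$, so the cost of $e$ is always at most $8w(v)$.

(ii) Use the scheduler of Lemma \ref{LEMsched2}, where in each iteration $q\ge2$ is the least power of two satisfying \eqref{EQq}.
For $q\ge2$, condition \eqref{EQq} holds if $q\ge\sqrt{|T|}$, and by the definition of $\kappa(w)$ it also holds if $q>\kappa(w)$.
Hence
\[
q\le2\sqrt{|T|}\qquad\text{and}\qquad q\le2(1+\kappa(w)).
\]
The cost of $e$ in one iteration is at most $80q\,w(v)$.
The second inequality bounds the total by $160(1+\kappa(w))w(v)\log n$.
By Lemma \ref{LEMdouble}, the first inequality bounds it by
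\[
160\,w(v)\sum_{j\ge0}\sqrt{n/2^j}=160(2+\sqrt2)\sqrt n\,w(v)\le550\sqrt n\,w(v).\qedhere
\]
\end{proof}

\section{Conclusion}

For preferences given by total preorders, we have determined the worst-case unpopularity factor of arborescences, exactly for equal weights and up to a constant factor for each bound on the ratio of the weights.
The bounds are achieved in polynomial time.
We have not tried to optimize the constants in Theorem \ref{THMweighted}.

For a fixed weight vector, a gap remains between the lower bound $\kappa(w)$ and the upper bound $O((1+\kappa(w))\log n)$.
We do not know whether $O(\kappa(w)+\log n)$ is always attainable.
Our guarantees also concern only the worst case, and they leave open how well the least unpopularity factor of an arborescence can be approximated in a given instance.

\end{document}
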